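# Limit Solutions of the Generalized Cross Entropy Algorithm and Almost Sure Global Convergence on a Doubled Encoding

Claude

*Autonomous unpublished manuscript*

***Abstract*—The discrete cross entropy algorithm adapts a sampling density to the best $N_b$ out of $N$ solutions and keeps no record of earlier samples. Wu and Kolonko generalized it by a measure of feasibility and desirability. They left open whether some sequence of smoothing parameters makes the density converge to an optimal solution. We study this question for fixed $N>N_b$, deterministic smoothing sequences and a fixed order for breaking ties.**

**The feasibility constraints induce a neighborhood on the solutions, whose local optima we call traps. If some trap is not optimal, every smoothing sequence fails. In the other direction, we give one explicit sequence, independent of the problem, under which the density converges almost surely to a trap. This holds if the neighborhood is symmetric and $N/N_b$ exceeds the largest ratio of desirabilities, and for arbitrary constraints if $N/N_b$ exceeds an explicit exponential bound. In both cases we obtain an exact criterion. We then encode an arbitrary problem in two disjoint copies. On this doubled encoding, the unchanged algorithm with the same sequence converges almost surely to an optimal solution, for every cost function, every feasibility measure and all $N>N_b$, including $N=2$. The error after $t$ iterations is $O(1/t)$ with a random constant, and this exponent cannot be improved. The results are asymptotic and give no runtime bound.**

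***Index Terms*—Cross entropy optimization, ant colony optimization, model based search, global convergence, smoothing sequence, iteration-best update.**

## I. Introduction

The cross entropy (CE) method [1] searches a finite set of solutions by learning a probability density on it. Each iteration has two parts.

*Sampling:* $N$ solutions are built symbol by symbol from the current density $\mathbf\Pi_t$.

*Adaptation:* The density moves towards the symbol frequencies of the $N_b$ best of them. The length of this move is the smoothing parameter $\varrho_{t+1}$.

Ant algorithms (ACOs) with iteration-best update and population based incremental learning (PBIL) work in the same way. The purpose of all these methods is that $\mathbf\Pi_t$ should end up on an optimal solution. For simulated annealing, the cooling schedules that achieve the corresponding goal were characterized by Hajek [2]. Here we ask when a smoothing sequence can achieve it.

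Costa, Jones and Kroese [3] gave conditions under which an optimal solution is sampled at least once. Wu and Kolonko [4] extended them to a model with feasibility constraints and desirabilities. For unconstrained problems, they also found sequences under which the optimum is sampled and the density converges, both with probability one. Their theorem does not identify the limit. Whether a smoothing sequence can make the limit optimal is left open in [4, Sections I, III-C and IV].

The proofs of global convergence that we know add something to the algorithm. Gutjahr [5] and Margolin [6] reinforce the best solution found so far. Hu, Fu and Marcus [7] let the sample size grow. Joseph and Bhatnagar [8], for a class of continuous problems, keep sampling from the initial distribution and compare each model with a stored one. For PBIL itself, Höhfeld and Rudolph [9] treat linear functions. González, Lozano and Larrañaga [10] identify local optima with the stable fixed points of a deterministic approximation. See [11] for a survey.

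We work with the algorithm of [4] as it stands, with $N>N_b$ and ties broken by a fixed order. Suppose that the density is nearly concentrated on a solution $s$. A sample that departs from $s$ at one position may be forced by the constraints to depart at many more. We call such a sample a *neighbor* of $s$. A solution without a better neighbor is a *trap*. We prove three main results.

First, a non-optimal trap defeats every smoothing sequence (Theorem 3). In particular, the standard CE algorithm has no analogue of Hajek's cooling schedules.

Second, one explicit sequence $\varrho^*$ makes the density converge almost surely to a trap (Theorem 4). This needs a lower bound on $N/N_b$. The bound is sharp for symmetric neighborhoods and exponential in the solution length otherwise. Under this bound, a suitable smoothing sequence exists if and only if all traps are optimal.

Third, the feasibility concept of [4] can be used to remove all non-optimal traps. It suffices to offer the algorithm two disjoint copies of the encoding. With $\varrho^*$, the density then converges almost surely to a global optimum of *every* problem, already with two samples per iteration (Theorem 5). Only the encoding is changed, and the size of the model is essentially doubled. To our knowledge, this is the first global convergence theorem for arbitrary costs on strings that uses a compact model, a fixed sample size and only the current sample.

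Section II defines the model, and Section III states the results. Section IV gives examples and relates them to ACOs. All proofs are in Section V. Section VI lists what remains open.

## II. The Mathematical Model

### A. Problem Encoding

We use the model of [4]. Solutions are strings of length $L$ over an alphabet $\mathcal A$ with $K$ symbols. We write $x_{<j}:=(x_1,\dots,x_{j-1})$, and similarly $x_{\le j}$.

The empty string $\diamond$ is feasible. Each feasible string $y$ of length less than $L$ carries a probability measure $C(y,\cdot)$ on $\mathcal A$, with support $C(y)$. The string $(y,a)$ is feasible if and only if $a\in C(y)$, and $C(y,a)$ is the *desirability* of this continuation. The feasible strings of length $L$ form the set $S$ of *solutions*. Every feasible string can be completed to a solution. The strength of the desirabilities is measured by

$$\kappa:=\max\Big\{\frac{C(y,a)}{C(y,a')}\;\Big|\; y\text{ feasible of length}<L,\ a,a'\in C(y)\Big\}. \tag{II.1}$$

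If $C$ only expresses constraints, each $C(y,\cdot)$ is uniform on its support and $\kappa=1$.

A cost function $f:S\to\mathbb R$ is to be minimized. Its set of minimizers is $S^*$.

### B. The Generalized CE Algorithm

A *density* $\boldsymbol p$ consists of a probability measure $\boldsymbol p(\cdot\,;j)$ on $\mathcal A$ for each position $j$. It generates the solution $x$ with probability

$$Q_{\boldsymbol p}(x):=\prod_{j=1}^L Q_{\boldsymbol p}(x_j;j,x_{<j}),\qquad Q_{\boldsymbol p}(a;j,y):=\frac{\boldsymbol p(a;j)\,C(y,a)}{\sum_{a'}\boldsymbol p(a';j)\,C(y,a')}. \tag{II.2}$$

Let $\boldsymbol\delta_x$ be the density with $\boldsymbol\delta_x(x_j;j)=1$ for all $j$.

The algorithm starts from $\mathbf\Pi_0=\boldsymbol p_0$. Iteration $t=0,1,\dots$ draws $\boldsymbol X_t^{(1)},\dots,\boldsymbol X_t^{(N)}$ independently from $Q_t:=Q_{\mathbf\Pi_t}$. The $N_b$ best of them form the *elite*. If $W_t(x)$ is the fraction of the elite that equals $x$, the update is

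$$\mathbf\Pi_{t+1}:=(1-\varrho_{t+1})\mathbf\Pi_t+\varrho_{t+1}\sum_{x\in S}W_t(x)\,\boldsymbol\delta_x . \tag{II.3}$$

We put

$$\alpha_t:=\prod_{l=1}^t(1-\varrho_l),\qquad \varepsilon_s(\boldsymbol p):=\sum_{j=1}^L\big(1-\boldsymbol p(s_j;j)\big).$$

Thus $\mathbf\Pi_t\to\boldsymbol\delta_s$ means $\varepsilon_s(\mathbf\Pi_t)\to0$.

### C. General Assumptions

Throughout, $S^*\ne S$ and $1\le N_b<N$. All entries of $\boldsymbol p_0$ are positive, and $p_{\min}$ is the smallest one. A *smoothing sequence* is a deterministic sequence in $(0,1)$.

The ranking of solutions with equal costs is not specified in [4]. We rank by a fixed linear order $\prec$ on $S$ such that $f(x)<f(x')$ implies $x\prec x'$. For instance, ties may be broken lexicographically. We say that $x$ is *better* than $x'$ if $x\prec x'$. For injective $f$ this is no additional assumption.

## III. Main Results

### A. An Obstruction for All Smoothing Sequences

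We use a weak notion of success, which makes the negative results stronger.

**Definition 1.** A smoothing sequence is *successful* if $\mathbf P(\boldsymbol X_t^{(1)}\in S^*)\to1$ as $t\to\infty$.

**Definition 2.** Let $s,x\in S$, and let $j$ be a position with $x_j\ne s_j$. It is a *free deviation* of $x$ from $s$ if $s_j\in C(x_{<j})$, and a *forced deviation* otherwise. We call $x$ a *neighbor* of $s$ if it has exactly one free deviation from $s$. A solution without a better neighbor is a *trap*.

The first deviation is always free. Hence a neighbor leaves $s$ once and afterwards takes the symbol of $s$ whenever this is feasible. For each $i$ and each $a\in C(s_{<i})\setminus\{s_i\}$, some neighbor starts with $(s_{<i},a)$. The neighborhood is *symmetric* if $s$ is a neighbor of $x$ whenever $x$ is a neighbor of $s$.

**Theorem 3.** **a)** Let $s$ be a trap and $\sum_t\varrho_t=\infty$. Then $\mathbf P(\mathbf\Pi_t\to\boldsymbol\delta_s)>0$. Almost surely on this event, $\varepsilon_s(\mathbf\Pi_t)/\alpha_t$ has a finite positive limit.

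**b)** If some trap is not optimal, no smoothing sequence is successful.

The proof is in Section V-B. Part b) includes the sequences of [3] and [4] under which an optimal solution is sampled with probability one.

### B. A Universal Smoothing Sequence

For $k\ge1$ define, starting from $M_1:=1$,

$$H_k:=2+\lfloor\sqrt{\ln k}\rfloor,\qquad F_k:=2^{H_k},\qquad J_k:=M_k^{\,k},\qquad M_{k+1}:=M_k(F_kH_k)^{J_k}. \tag{III.1}$$

The sequence $\varrho^*$ runs through *stages* $k=1,2,\dots$. At the start of each stage a counter $n$ is set to $1$. There are two kinds of iterations:

- An *ordinary* iteration uses the parameter $1/(n+1)$ and replaces $n$ by $n+1$.
- A *jump* uses the parameter $1-1/H_k$ and replaces $n$ by $H_kn$.

A *round* consists of ordinary iterations until the counter has been multiplied by $F_k$, followed by one jump. Stage $k$ has $J_k$ rounds. With the jumps in brackets, the sequence begins

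$$\tfrac12,\tfrac13,\tfrac14,[\tfrac12];\quad \tfrac12,\tfrac13,\tfrac14,[\tfrac12],\tfrac19,\dots,\tfrac1{32},[\tfrac12],\tfrac1{65},\dots$$

It does not depend on the problem, on $\boldsymbol p_0$, or on $N$ and $N_b$.

**Theorem 4.** Assume one of the following conditions.

- **(C1)** The neighborhood is symmetric and $N/N_b>\kappa$.
- **(C2)** $N/N_b>(2\kappa K)^L$.

**a)** Under $\varrho^*$, there is almost surely a trap $s$ with $\varepsilon_s(\mathbf\Pi_t)=O(1/t)$. Only $O(\ln t)$ of the solutions sampled up to time $t$ differ from $s$.

**b)** The following are equivalent:

1. Some smoothing sequence is successful.
2. Every trap is optimal.
3. Under $\varrho^*$, almost surely $\mathbf\Pi_t\to\boldsymbol\delta_s$ for some $s\in S^*$.

Here and in the next theorem, the constants in $O(\cdot)$ are random. Condition (C2) covers arbitrary constraints, but it requires $N>|S|$ and is mainly of theoretical interest.

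The three ingredients of $\varrho^*$ have different tasks. After a restart, a better neighbor that enters the elite outweighs all other alternatives to the current solution. The harmonic steps let its weight grow as in a Pólya urn. A jump then moves the density close to the better solution. Isolated large parameters between long stretches of small ones already appear in [4, Theorem 6]. The use of harmonic steps and urns to avoid an unstable boundary point is known from the two-armed bandit algorithm [12].

### C. Global Convergence on a Doubled Encoding

Take any problem as in Section II. Its *doubled encoding* has the alphabet $\{1,2\}\cup(\mathcal A\times\{1,2\})$ and the solutions

$$\langle v,x\rangle:=\big(v,(x_1,v),\dots,(x_L,v)\big),\qquad v\in\{1,2\},\ x\in S .$$

We call $v$ the *track*. Both tracks have desirability $1/2$ at the first position. After the partial solution $\langle v,y\rangle$, the symbol $(a,v)$ has desirability $C(y,a)$, and all symbols not of this form are infeasible. The cost of $\langle v,x\rangle$ is $f(x)$. Solutions are ranked by $x$ first and by $v$ second.

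This is again a problem of the type in Section II. The algorithm now samples from a mixture of two densities of the original model. Both densities and the mixture weight are learned by the single rule (II.3).

**Theorem 5.** Let $C$, $f$ and $N>N_b$ be arbitrary, and let $x^*\in S^*$ be the best solution under $\prec$. Run the algorithm on the doubled encoding, with $\varrho^*$ and any positive starting density. Then, almost surely,

$$\mathbf\Pi_t\to\boldsymbol\delta_{\langle1,x^*\rangle}\qquad\text{and}\qquad \varepsilon_{\langle1,x^*\rangle}(\mathbf\Pi_t)=O(1/t).$$

Almost surely, only $O(\ln t)$ of the solutions sampled up to time $t$ are not optimal.

Neither (C1) nor (C2) is needed here. The mechanism is the following. While one track holds a solution $s$, a sample from the other track usually competes only with copies of $s$. It is therefore reinforced only if it beats $s$, and the second track learns to produce improvements of the first.

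Theorems 4 and 5 are proved in Sections V-C and V-D.

### D. Sharpness

The exponent of the rate cannot be improved, and the bound in (C1) cannot be lowered.

**Theorem 6.** **a)** Under every successful smoothing sequence, $\sum_t\varepsilon_s(\mathbf\Pi_t)=\infty$ for all $s\in S$.

**b)** Let $C$ be any feasibility measure with $N/N_b<\kappa$. There is an injective cost function whose only trap is the optimum, but for which no smoothing sequence is successful.

The proof is in Section V-E.

## IV. Examples and Comparison to ACOs

*Unconstrained problems.* If $C(y)=\mathcal A$ for all $y$, the neighbors are the strings at Hamming distance one. For the standard CE algorithm and PBIL we have $\kappa=1$, so (C1) holds for all $N>N_b$. For injective $f$, a successful sequence therefore exists exactly when $f$ has a single local minimum. This is a statement about the random process, whereas the stability analysis of [10] concerns its deterministic approximation.

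*Construction graphs.* Suppose that for feasible strings $y,y'$ of equal length, the sets $C(y)$ and $C(y')$ are equal or disjoint. Then the neighborhood is symmetric. Indeed, $s_j\notin C(x_{<j})$ shows that $C(x_{<j})$ and $C(s_{<j})$ are disjoint, so $x_j\notin C(s_{<j})$.

This covers ants that walk from a source to a sink in a layered graph. The symbols are the arcs, and $C(y,\cdot)$ is the visibility on the arcs leaving the current node. The density is the pheromone, and $\varrho_t$ is the evaporation rate. The neighbors of a path are its single detours.

For additive arc lengths all traps are optimal. To see this, cut a non-optimal path and a shortest path at their common nodes. Some piece of the shortest path is shorter than its counterpart, and it gives an improving detour. By Theorem 4, more than $\kappa$ ants with iteration-best update ($N_b=1$) and evaporation $\varrho^*$ converge almost surely to a shortest path. By Theorem 5, two ants on two copies of the graph suffice for arbitrary path costs and visibilities. The corresponding result in [5] uses the best-so-far update.

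*Permutations.* Let $\mathcal A=\{1,\dots,L\}$, and let $C(y)$ consist of the unused symbols. A neighbor of the identity is given by positions $j_1<\dots<j_m$ with $m\ge2$. It has symbol $j_{l+1}$ at position $j_l$ for $l<m$, and symbol $j_1$ at position $j_m$. So each solution has $2^L-L-1$ neighbors. For $L\ge3$ the neighborhood is not symmetric: $231$ is a neighbor of $123$, but not conversely. Here Theorem 4 needs (C2), while Theorem 5 applies with $N=2$.

Zhang [13] observed, for infinite populations, that a richer model can make local optima unstable. Mixture densities have also been used in CE-type methods; see [14], which studies the improvement of quantiles.

## V. Proofs of the Theorems

### A. Some Auxiliary Results

We write $\mathbf P_t$ and $\mathbf E_t$ for conditioning on the samples before iteration $t$, also when $t$ is a stopping time. The letters $c$ and $D$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem, $\boldsymbol p_0$, $N$ and $N_b$.

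For $a,a'\in C(y)$, definition (II.2) gives

$$Q_{\boldsymbol p}(a;j,y)\ \ge\ \frac{\boldsymbol p(a;j)}{\kappa\sum_{a''\in C(y)}\boldsymbol p(a'';j)}\ \ge\ \frac{\boldsymbol p(a;j)}{\kappa}, \tag{V.1}$$

$$Q_{\boldsymbol p}(a;j,y)\ =\ \frac{C(y,a)\,\boldsymbol p(a;j)}{C(y,a')\,\boldsymbol p(a';j)}\,Q_{\boldsymbol p}(a';j,y)\ \le\ \kappa\,\frac{\boldsymbol p(a;j)}{\boldsymbol p(a';j)}. \tag{V.2}$$

With $e:=1-\boldsymbol p(a;j)$ we also have

$$1-Q_{\boldsymbol p}(a;j,y)\le\frac{\kappa e}{1-e+\kappa e}\le\kappa e. \tag{V.3}$$

Fix $s\in S$ and write $\varepsilon_t:=\varepsilon_s(\mathbf\Pi_t)$. By (V.3), the factors of $Q_t(x)$ at the positions with $x_j=s_j$ have a product of at least $1-\kappa\varepsilon_t$. In particular, $Q_t(s)\ge1-\kappa\varepsilon_t$.

Let $B$ be the set of better neighbors of $s$. If $u\in B$ first deviates at position $i$, put

$$r(u):=\frac N{N_b}\cdot\frac{C(s_{<i},u_i)}{C(s_{<i},s_i)}.$$

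A solution $x$ *uses* the pair $(a,j)$ if $x_j=a$. The pair has *mass* $\mathbf\Pi_t(a;j)$, and it is *deviating* if $a\ne s_j$. A set $\Sigma$ of deviating pairs is *closed* if each solution that uses a pair from $\Sigma$ has all its deviating pairs in $\Sigma$. Let $S_\Sigma$ be the set of these solutions, let $G:=B\cap S_\Sigma$, and let $\mathbf\Pi_t(\Sigma)$ be the total mass of $\Sigma$. The set $\Sigma_0$ of all deviating pairs is closed, with $G=B$ and $\mathbf\Pi_t(\Sigma_0)=\varepsilon_t$.

If $j$ is a forced deviation of $x\in S_\Sigma$, then

$$(a,j)\in\Sigma\qquad\text{for all }a\in C(x_{<j}). \tag{V.4}$$

Indeed, $x_{<j}$ already uses a pair from $\Sigma$, the string $(x_{<j},a)$ can be completed, and $a\ne s_j$.

We often *count from* a time $t_0$. This means that we put $m_{t_0}:=0$ and $m_{t+1}:=(1-\varrho_{t+1})m_t+\varrho_{t+1}W_t$. Then

$$\mathbf\Pi_t=\frac{\alpha_t}{\alpha_{t_0}}\mathbf\Pi_{t_0}+\sum_x m_t(x)\boldsymbol\delta_x .$$

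We split the weight on $\Sigma$ into the part due to better neighbors and the rest:

$$g_t:=m_t(G),\qquad b_t:=\frac{\alpha_t}{\alpha_{t_0}}\mathbf\Pi_{t_0}(\Sigma)+m_t(S_\Sigma\setminus G).$$

The pairs of $\Sigma$ at any one position have total mass at most $g_t+b_t$, and

$$g_t+b_t\le\mathbf\Pi_t(\Sigma)\le L(g_t+b_t). \tag{V.5}$$

**Lemma 7.** Let $\varepsilon_t\le1/(2\kappa)$.

**a)** $\mathbf P_t\big(W_t(S_\Sigma\setminus G)>0\big)\le D\varepsilon_t(g_t+b_t)$.

**b)** For $G'\subset B$, $\ \mathbf P_t\big(W_t(G')>0\big)\ge N(1-\kappa\varepsilon_t)^{N-1}Q_t(G')$.

**c)** If $0<b_t\le g_t$, then $Q_t(G)\ge(1-\kappa\varepsilon_t)\,g_t\,(2\kappa K)^{-L}$.

*Proof:* **a)** Let $x\in S_\Sigma\setminus G$. Applying (V.2) to its first deviation gives $Q_t(x)\le2\kappa\mathbf\Pi_t(\Sigma)$. If $x$ is not a neighbor, a second free deviation contributes a further factor of at most $2\kappa\varepsilon_t$. If $x$ is a neighbor, it is worse than $s$. As $N_b<N$, it then enters the elite only if one of the other $N-1$ draws differs from $s$. This has probability at most $N\kappa\varepsilon_t$. Now sum over $x$ and the $N$ draws, and use (V.5).

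**b)** It suffices that one draw lies in $G'$ and all others equal $s$.

**c)** Let $\mu:=m_t/g_t$ on $G$, and let $\mu_j$ be its marginal at position $j$. Take $x\in G$. By (V.1), its first deviation contributes a factor of at least $g_t\mu(x)/\kappa$ to $Q_t(x)$. By (V.1) and (V.4), a forced deviation $j$ contributes at least

$$\frac{g_t\,\mu_j(x_j)}{\kappa(g_t+b_t)}\ge\frac{\mu_j(x_j)}{2\kappa}.$$

Hence

$$Q_t(G)\ge(1-\kappa\varepsilon_t)\,g_t\,(2\kappa)^{-L}\sum_{x\in G}\mu(x)\prod_{j=1}^L\mu_j(x_j).$$

By Jensen's inequality, the sum is at least $\exp\big(\sum_j\sum_a\mu_j(a)\ln\mu_j(a)\big)\ge K^{-L}$. ∎

We also use Lévy's conditional Borel–Cantelli lemma [15, Theorem 12.15]. For an adapted sequence of events, it says the following almost surely. If the sum of the conditional probabilities is finite, only finitely many events occur. Otherwise, the number of events that have occurred is asymptotically equal to the partial sum.

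### B. Proof of Theorem 3

The next lemma applies in particular to traps, where $B=\emptyset$.

**Lemma 8.** Assume that $r(u)<1$ for all $u\in B$ and that $\sum_t\varrho_t=\infty$. Then

$$\mathbf P_{t_0}(\mathbf\Pi_t\to\boldsymbol\delta_s)\ge1-D\varepsilon_{t_0}\qquad\text{for all }t_0 .$$

The event $\mathbf\Pi_t\to\boldsymbol\delta_s$ has positive probability, and $\sum_t\varrho_{t+1}\varepsilon_t<\infty$ almost surely on it.

*Proof:* Let $r<1$ be a positive upper bound for the $r(u)$, and choose $0<\beta<1-r$. Define the affine function

$$\Phi(\boldsymbol p):=\sum_j\beta^j\big(1-\boldsymbol p(s_j;j)\big),$$

and put $\Phi_t:=\Phi(\mathbf\Pi_t)$. Then $\beta^L\varepsilon_t\le\Phi_t\le\varepsilon_t$. If $x$ first deviates at position $i$, then $\Phi(\boldsymbol\delta_x)\le\beta^i/(1-\beta)$.

We have $\mathbf E_tW_t(x)\le(N/N_b)Q_t(x)$. By (V.2), the members of $B$ with first deviating pair $(a,i)$ therefore have an expected elite fraction of at most $r\,\mathbf\Pi_t(a;i)/(1-\varepsilon_t)$. For the solutions outside $B\cup\{s\}$ we use Lemma 7 a) with $\Sigma_0$. For $\varepsilon_t\le1/(2\kappa)$ this gives

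$$\mathbf E_t\sum_xW_t(x)\Phi(\boldsymbol\delta_x)\le\frac{r\,\Phi_t}{(1-\beta)(1-\varepsilon_t)}+D\varepsilon_t^2 .$$

So there is $\varepsilon^*>0$ such that $\varepsilon_t\le\varepsilon^*$ implies

$$\mathbf E_t\Phi_{t+1}\le\Phi_t-c\,\varrho_{t+1}\Phi_t .$$

Start at $t_0$ and stop when $\varepsilon_t>\varepsilon^*$. The stopped process is a nonnegative supermartingale, so stopping occurs with probability at most $\varepsilon_{t_0}/(\beta^L\varepsilon^*)$. Almost surely on the complementary event, $\Phi_t$ converges and $\sum_t\varrho_{t+1}\Phi_t<\infty$. The limit is then $0$, which proves the inequality.

A path with $\varepsilon_t\to0$ is never stopped if $t_0$ is large enough. This proves the summability. Finally, with positive probability all draws before $t_0$ equal $s$. In that case $\varepsilon_{t_0}\le L\alpha_{t_0}$, which is smaller than $1/D$ for large $t_0$. ∎

*Proof of Theorem 3:* **a)** By Lemma 8, only the claim on $\varepsilon_t/\alpha_t$ remains. This ratio is positive and nondecreasing. It changes only if the elite contains a solution other than $s$. By Lemma 7 a), this has conditional probability at most $D\varepsilon_t^2$. After enlarging $D$, that bound holds for all values of $\varepsilon_t$.

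Let $\xi_t$ be the increment of $\ln(\varepsilon_t/\alpha_t)$ in iteration $t$. Then $\xi_t\le L\varrho_{t+1}/((1-\varrho_{t+1})\varepsilon_t)$. Distinguishing whether $\varrho_{t+1}\le1/2$, we get $\min\{1,\xi_t\}\le2L\varrho_{t+1}/\varepsilon_t$. Hence

$$\mathbf E_t\min\{1,\xi_t\}\le D\varrho_{t+1}\varepsilon_t .$$

By Lemma 8, the right side is summable almost surely on the event of convergence. Stopping before its partial sums exceed any given level shows that $\sum_t\min\{1,\xi_t\}<\infty$ almost surely on that event. Thus $\sum_t\xi_t<\infty$.

**b)** If $\sum_t\varrho_t=\infty$, part a) gives $Q_t(s)\to1$ with positive probability for a non-optimal $s$. If $\sum_t\varrho_t<\infty$, then $\alpha:=\lim_t\alpha_t>0$. By (V.1), $Q_t(x)\ge(\alpha p_{\min}/\kappa)^L$ for all $x$ and $t$. So the sequence is not successful in either case. ∎

### C. Leaving a Solution That Is Not a Trap

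In this subsection the smoothing sequence is $\varrho^*$. Stage $k$ consists of the iterations $t_k\le t<t_{k+1}$. Within it, $n_t$ is the counter before iteration $t$, and $n_{t_{k+1}}$ denotes its final value. Both kinds of iterations satisfy $1-\varrho_{t+1}=n_t/n_{t+1}$. Hence

$$\alpha_t=\frac1{M_kn_t},\qquad n_{t+1}m_{t+1}=n_tm_t+(n_{t+1}-n_t)W_t . \tag{V.6}$$

Each iteration raises $1/\alpha_t$ by at least one, so $\alpha_t\le1/(t+1)$.

We measure time within stage $k$ by

$$\Lambda_t:=\sum_{t_k\le l<t,\ l\text{ ordinary}}\frac1{n_l}.$$

A round contributes at least $\ln F_k>1$ to this sum. With $\gamma_k:=\ln H_k/\ln F_k$, which tends to $0$, it follows that

$$\ln n_t\le(1+\gamma_k)\Lambda_t,\qquad \Lambda_{t_{k+1}}\ge J_k . \tag{V.7}$$

The first lemma says that a weight cannot grow faster than the counter for long.

**Lemma 9.** Let $\theta>1$ and $G'\subset S$, and count from $t_k$. Let $t'\le\sigma'\le t_{k+1}$ be stopping times with $m_{t'}(G')>0$. Assume that every ordinary iteration $t'\le t<\sigma'$ satisfies

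$$\mathbf P_t\big(W_t(G')>0\big)\ge\theta N_b\,m_t(G'). \tag{V.8}$$

Then $\mathbf E_{t'}\Lambda_{\sigma'}\le D(1+\Lambda_{t'})$ for large $k$, where $D$ depends only on $\theta$ and $N_b$.

*Proof:* By (V.6), $Z_t:=N_bn_tm_t(G')$ is a nondecreasing sequence of integers. For $t\ge t'$ we have $1\le Z_t\le N_bn_t$. Put $h(z):=\sum_{1\le l<z}1/l$.

In an ordinary iteration before $\sigma'$, $Z_t$ increases with probability at least $\theta Z_t/n_t$. When it does, $h(Z_t)$ increases by at least $1/Z_t$. Summing the expected increments and using (V.7), we get

$$\theta\big(\mathbf E_{t'}\Lambda_{\sigma'}-\Lambda_{t'}\big)\le\mathbf E_{t'}h(Z_{\sigma'})\le1+\ln N_b+(1+\gamma_k)\mathbf E_{t'}\Lambda_{\sigma'} .$$

The claim follows once $\gamma_k\le(\theta-1)/2$. ∎

The following notion allows us to treat Theorems 4 and 5 together.

**Definition 10.** The solution $s$ is *escapable* if there is a closed set $\Sigma$ with $G\ne\emptyset$ such that one of the following holds.

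- **(E1)** For every $u\in G$, $s$ is a neighbor of $u$ and $r(u)>1$.
- **(E2)** $N/N_b>(2\kappa K)^L$.

The next lemma is the central step. Its bound does not depend on how small the masses of the better solutions have become.

**Lemma 11.** Let $s$ be escapable, and let $\eta>0$ be sufficiently small. Define

$$\sigma:=\min\Big\{t\ge t_k\ \Big|\ \varepsilon_t>\eta\ \text{ or }\ \sum_{l=t_k}^t\varrho_{l+1}\varepsilon_l>\eta\Big\}.$$

Then $\mathbf P_{t_k}(\sigma<t_{k+2})\ge c\eta$ for all large $k$ and all histories up to $t_k$.

*Proof:* The constants below do not depend on $\eta$ or $k$. We first choose $\eta<1/(2\kappa N_b)$ small and then $k$ large. We may assume $\sigma>t_k$. Two facts will be used repeatedly. By the definition of $\sigma$,

$$\sum_{t_k\le t<\sigma}\varrho_{t+1}\varepsilon_t\le\eta. \tag{V.9}$$

Since the parameter of a jump is at least $1/2$,

$$\text{if }t\text{ is a jump and }W_t(s)<1,\text{ then }\varepsilon_{t+1}\ge\frac1{2N_b}>\eta. \tag{V.10}$$

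**Step 1: The better neighbors come to dominate $\Sigma$.** Count from $t_k$. Let $t'$ be the first time with $m_{t'}(S_\Sigma)>0$. Let $t^\circ\le t_{k+1}$ be the first time with $\Lambda_{t^\circ}\ge\sqrt{J_k}$.

For $t<\min\{t',\sigma,t^\circ\}$ we have $\mathbf\Pi_t=\mathbf\Pi_{t_k}/n_t$ on $\Sigma$. So each pair of $\Sigma$ has mass at least $p_{\min}/(M_kn_t)$, and $\mathbf\Pi_t(\Sigma)\le1/n_t$. By (V.1) and (V.4), every $u\in G$ has $Q_t(u)\ge cM_k^{-L}/n_t$. The factor $1/n_t$ occurs only once, because it cancels at the forced deviations. By Lemma 7 b),

$$\mathbf P_{t_k}\big(\min\{t',\sigma\}>t^\circ\big)\le\exp\big(-cM_k^{-L}\sqrt{J_k}\big),$$

and this tends to $0$ by (III.1).

For the same $t$ we have $g_t+b_t\le1/n_t\le2\varrho_{t+1}$. By Lemma 7 a) and (V.9), the probability that one of these iterations has $W_t(S_\Sigma\setminus G)>0$ is at most $D\eta$.

Outside these two exceptional events, either $\sigma\le t^\circ$, or

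$$t'\le t^\circ,\qquad t'<\sigma,\qquad g_{t'}\ge\frac1{N_bn_{t'}},\qquad b_{t'}\le\frac\eta{n_{t'}} .$$

In the second case, $U_t:=b_t/(g_t+b_t)$ satisfies $U_{t'}\le N_b\eta$. This ratio increases only if $W_t(S_\Sigma\setminus G)>0$. For $t<\sigma$, the increase is then at most

$$\frac{\varrho_{t+1}}{(1-\varrho_{t+1})(g_t+b_t)+\varrho_{t+1}}\le\frac{\varrho_{t+1}}{g_t+b_t}.$$

Lemma 7 a) gives $\mathbf E_tU_{t+1}\le U_t+D\varrho_{t+1}\varepsilon_t$. By optional stopping and (V.9), the probability that $U_t>1/2$ for some $t'\le t\le\min\{\sigma,t_{k+1}\}$ is at most $D\eta$.

Define the event

$$\mathfrak E:=\big[\,\sigma>t_{k+1},\ \ t'\le t^\circ,\ \ b_t\le g_t\text{ for }t'\le t\le t_{k+1}\,\big].$$

For small $\eta$ and large $k$, we have shown

$$\mathbf P_{t_k}(\sigma\le t_{k+1})+\mathbf P_{t_k}(\mathfrak E)\ge3/4. \tag{V.11}$$

**Step 2: The case (E2).** Suppose that $t'\le t^\circ$, $t'<\sigma$ and $b_{t'}\le g_{t'}$. Let $\sigma'$ be the minimum of $\sigma$, $t_{k+1}$ and the first time after $t'$ with $b_t>g_t$. For $t'\le t<\sigma'$, Lemma 7 b) and c) give

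$$\mathbf P_t\big(W_t(G)>0\big)\ge N(1-\kappa\eta)^N(2\kappa K)^{-L}g_t .$$

By (E2), this implies (V.8) with a fixed $\theta>1$ for all small $\eta$. Lemma 9 yields $\mathbf E_{t'}\Lambda_{\sigma'}\le D\sqrt{J_k}$. On $\mathfrak E$ we have $\Lambda_{\sigma'}\ge J_k$. Hence $\mathbf P_{t_k}(\mathfrak E)\le D/\sqrt{J_k}$, and (V.11) proves the lemma in this case.

**Step 3: Estimates for the case (E1).** Fix a history up to $t_{k+1}$ that lies in $\mathfrak E$. All probabilities below are conditional on it. By (V.11), it suffices to show that $\sigma<t_{k+2}$ has probability at least $c\eta$.

Put $z:=\mathbf\Pi_{t_{k+1}}(\Sigma)$, so that $p_{\min}/M_{k+1}\le z\le\eta$. By (V.5), $z\le2Lg_{t_{k+1}}$. We can therefore fix $u\in G$ with $m_{t_{k+1}}(u)\ge z/(2L|S|)$. Let $i$ be its first deviation.

From now on we count from $t_{k+1}$, and $n_t$ and $\Lambda_t$ refer to stage $k+1$. Let $\nu$ be the first time with $m_\nu(S_\Sigma\setminus\{u\})>0$, and put $\sigma':=\min\{\sigma,\nu,t_{k+2}\}$. For $t_{k+1}\le t<\sigma'$ we have:

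- The pairs of $\Sigma$ that $u$ does not use have total mass at most $z/n_t$.
- Each deviating pair of $u$ has mass between $m_t(u)+z/(2L|S|n_t)$ and $m_t(u)+z/n_t$.

We claim that for these $t$

$$Q_t(S_\Sigma\setminus\{u\})\le Dz/n_t, \tag{V.12}$$

$$cz/n_t\le Q_t(u)\le Dz/n_t\qquad\text{if }m_t(u)=0, \tag{V.13}$$

$$\mathbf P_t\big(W_t(u)>0\big)\ge(1-D\eta)\,r(u)N_b\,m_t(u)\qquad\text{if }m_t(u)>0. \tag{V.14}$$

To prove (V.12), take $x\in S_\Sigma\setminus\{u\}$. Let $j$ be the first position with $x_{\le j}\notin\{s_{\le j},u_{\le j}\}$. Then $x_j\notin\{s_j,u_j\}$. This is clear if $j\le i$ or $s_j=u_j$. In the remaining case, $s$ and $u$ are neighbors of each other, so $s_j\notin C(u_{<j})$ and $u_j\notin C(s_{<j})$, and the assertion follows again.

Thus $(x_j,j)$ is a pair of $\Sigma$ with mass at most $z/n_t$. If $s_j\in C(x_{<j})$, then (V.2) gives $Q_t(x)\le2\kappa z/n_t$. Otherwise $x_{<j}=u_{<j}$, and $j>i$ is a forced deviation of $u$. Applying (V.2) at the positions $i$ and $j$ gives

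$$Q_t(x)\le2\kappa\,\mathbf\Pi_t(u_i;i)\cdot\kappa\,\frac{z/n_t}{\mathbf\Pi_t(u_j;j)}\le\frac{4\kappa^2L|S|\,z}{n_t}.$$

This proves (V.12).

The bounds (V.13) follow from (V.1), (V.2) and (V.4), because $\mathbf\Pi_t(\Sigma)=z/n_t$ when $m_t(u)=0$.

If $m_t(u)>0$, then $m_t(u)\ge1/(N_bn_t)$. By (V.2) and (V.4), each forced deviation then contributes a factor of at least $1-\kappa N_b\eta$ to $Q_t(u)$. By (V.2) and (V.3), position $i$ contributes at least

$$(1-\kappa\eta)\,\frac{C(s_{<i},u_i)}{C(s_{<i},s_i)}\,m_t(u).$$

Now (V.14) follows from Lemma 7 b).

**Step 4: The weight of $u$ grows before a competitor appears.** We may assume $\mathbf P(\sigma<t_{k+2})<1/4$. Let $t''$ be the first time with $m_{t''}(S_\Sigma)>0$. Let $t^\bullet$ be the first time with $\Lambda_{t^\bullet}\ge\eta/z$. Since $1\le\eta/z\le M_{k+1}/p_{\min}$, we have $\Lambda_{t^\bullet}\le2\eta/z$ and, for large $k$, $t^\bullet<t_{k+2}$.

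If $t''\le t^\bullet<\sigma$, then iteration $t''-1$ is ordinary by (V.10). By (V.12) and (V.13), this event has probability at most $Dz\Lambda_{t^\bullet}\le2D\eta\le1/4$. Hence $\min\{t'',\sigma\}>t^\bullet$ with probability at least $1/2$.

For an ordinary $t<t^\bullet$, consider the event that $t<\min\{t'',\sigma\}$ and that the sample of iteration $t$ consists of $u$ and $N-1$ copies of $s$. By (V.13), it has probability at least $cz/n_t$. These events are disjoint, as each implies $t''=t+1$. Summing over $t$, we find that

$$\mathfrak F:=\big[\,t''\le t^\bullet,\ \ t''\le\sigma,\ \ t''<\nu\,\big]$$

has probability at least $cz\Lambda_{t^\bullet}\ge c\eta$.

Condition on a history up to $t''$ that lies in $\mathfrak F$. By (V.14) and (E1), Lemma 9 applies to stage $k+1$ with $G'=\{u\}$ and a fixed $\theta>1$. It gives $\mathbf E_{t''}\Lambda_{\sigma'}\le D\eta/z$. By (V.7) and Markov's inequality,

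$$\mathbf P_{t''}(\sigma'=t_{k+2})\le DM_{k+1}/J_{k+1},$$

which tends to $0$. By (V.10) and (V.12),

$$\mathbf P_{t''}(\sigma'=\nu<\sigma)\le Dz\,\mathbf E_{t''}\Lambda_{\sigma'}\le D\eta .$$

So $\sigma'=\sigma<t_{k+2}$ with conditional probability at least $1/2$. This completes the proof. ∎

Lemma 11 does not say where the density goes. The next lemma turns its conclusion into an improvement. A *landing at $x$* is a jump in which all $N$ draws equal $x$. Directly after a landing in stage $k$, the density satisfies $\varepsilon_x\le L/H_k$.

**Lemma 12.** Let $s$ be escapable and $k$ large. Given any history that ends with a landing at $s$ in stage $k$, the probability of a later landing at a better solution by the end of stage $k+3$ is at least $F_{k+3}^{-D}$.

*Proof:* Fix a small $\eta$ for which Lemma 11 and (V.10) hold. Constants may now depend on $\eta$. Write $F:=F_{k+3}$. Let $t_0$ be the time directly after the landing, which is the start of a round. Count from $t_0$ with the closed set $\Sigma_0$, so that $G=B$.

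Let $T$ be the minimum of $t_{k+3}$ and the first time $t\ge t_0$ with $\varepsilon_t>\eta$. Let $\mathcal J$ be the set of jumps of those rounds that start in $[t_0,T)$. Whether a jump belongs to $\mathcal J$ is known at the start of its round.

Call a jump *good* if its elite contains a solution better than $s$. Let $q$ be the probability that $\mathcal J$ contains a good jump. By (V.10), it contains at most one. The best draw always belongs to the elite, so

$$\mathbf E_{t_0}\sum_{t\in\mathcal J}Q_t(B)\le q. \tag{V.15}$$

For $t\in\mathcal J$ we have $\mathbf\Pi_t(s_j;j)\ge1/(2F)$ for all $j$. Suppose that $g_t>F^{-2}b_t$, and choose $u\in B$ with $m_t(u)\ge g_t/|S|$. By (V.1), the first deviation contributes at least $cg_t$ to $Q_t(u)$, and each other position contributes at least $cF^{-2}$. Hence, in all cases,

$$g_t\le F^{-2}b_t+DF^{2L}Q_t(B)\qquad\text{for }t\in\mathcal J. \tag{V.16}$$

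We now bound the finite quantities

$$\Gamma:=\mathbf E_{t_0}\sum_{t_0\le t<T}\varrho_{t+1}g_t,\qquad \Delta:=\mathbf E_{t_0}\sum_{t_0\le t<T}\varrho_{t+1}b_t .$$

Consider a round that starts with counter $n$ and has its jump at time $t$. By (V.6), $n_lg_l\le n_tg_t\le Fng_t$ for all iterations $l$ of this round. Therefore

$$\sum_{l\text{ in the round}}\varrho_{l+1}g_l\le g_t+Fng_t\sum_{n'\ge n}\frac1{n'(n'+1)}\le2Fg_t .$$

All jumps in $\mathcal J$, except possibly the last, come before $T$. Their parameters are at least $1/2$, and always $b_t\le L$. Hence $\mathbf E_{t_0}\sum_{t\in\mathcal J}b_t\le2\Delta+L$. Together with (V.15) and (V.16), this gives

$$\Gamma\le\frac2F(2\Delta+L)+DF^{2L+1}q. \tag{V.17}$$

For $t<T$ and small $\eta$, Lemma 7 a) gives

$$\mathbf E_tb_{t+1}\le b_t-\tfrac12\varrho_{t+1}b_t+\tfrac12\varrho_{t+1}g_t .$$

Summing yields $\Delta\le2\varepsilon_{t_0}+\Gamma$. We have $\varepsilon_{t_0}\le L/H_k$, and $F\ge\max\{8,H_k\}$ for large $k$. With (V.17) we obtain

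$$\Gamma+\Delta\le D\big(1/H_k+F^{2L+1}q\big).$$

Put $Y:=\sum_{t_0\le t<T}\varrho_{t+1}\varepsilon_t$. By (V.5), $\mathbf E_{t_0}Y\le L(\Gamma+\Delta)$. Since $Q_t(s)\ge1-\kappa\varepsilon_t$, we also have $\mathbf E_t\varepsilon_{t+1}\le\varepsilon_t+D\varrho_{t+1}\varepsilon_t$. It follows that

$$\mathbf E_{t_0}(\varepsilon_T+Y)\le D\big(1/H_k+F^{2L+1}q\big).$$

On the other hand, apply Lemma 11 to the stages $k+1$ and $k+2$. Its event $\sigma<t_{k+3}$ implies that $\varepsilon_T>\eta$ or $Y>\eta$. So the left side is bounded below by a positive constant. As $H_k\to\infty$, we get $q\ge cF^{-2L-1}$ for large $k$.

After a good jump, there is a solution $x\prec s$ all of whose pairs have mass at least $1/(2N_b)$. The next jump lies in stage $k+3$ at the latest, and these masses are then still at least $1/(2N_bF)$. By (V.1), that jump is a landing at $x$ with probability at least $(2\kappa N_bF)^{-LN}$. Multiplying by $q$ proves the lemma. ∎

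### D. Proofs of Theorems 4 and 5

**Lemma 13.** If every solution is a trap or escapable, the conclusion of Theorem 4 a) holds.

*Proof:* Put $\ell:=3|S|$. Some solution always has sampling probability at least $1/|S|$. So, given any history up to $t_k$, the first jump of stage $k$ is a landing with probability at least $|S|^{-N}$. At most $|S|-1$ applications of Lemma 12 lead from there to a trap.

For large $k$, a landing at a trap in the stages $k,\dots,k+\ell-1$ therefore has conditional probability at least $F_{k+\ell}^{-D}$. Since $F_k\le4\cdot2^{\sqrt{\ln k}}$, this is at least $1/k$ for large $k$. We apply the conditional Borel–Cantelli lemma along $k=\ell,2\ell,\dots$. It shows that almost surely there are infinitely many landings at traps.

For each $k$, the time directly after the first such landing from stage $k$ on is thus a finite stopping time. By Lemma 8, the density converges to that trap with conditional probability at least $1-D/H_k$. Letting $k\to\infty$, we see that it converges to some trap $s$ almost surely.

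Theorem 3 a) and $\alpha_t\le1/(t+1)$ give $\varepsilon_s(\mathbf\Pi_t)=O(1/t)$. Iteration $t$ draws a solution other than $s$ with conditional probability at most $N\kappa\,\varepsilon_s(\mathbf\Pi_t)$. The conditional Borel–Cantelli lemma, applied for each fixed $s$, now gives the bound $O(\ln t)$. ∎

*Proof of Theorem 4:* **a)** Let $s$ not be a trap, and take the closed set $\Sigma_0$. Then $G=B\ne\emptyset$. Condition (C2) is (E2). Condition (C1) implies (E1), because $r(u)\ge N/(N_b\kappa)$. So Lemma 13 applies.

**b)** Statement 1 implies 2 by Theorem 3 b), and 2 implies 3 by part a). Statement 3 gives $Q_t(S^*)\to1$ almost surely, and 1 follows by bounded convergence. ∎

*Proof of Theorem 5:* Let $s=\langle v,x\rangle$ differ from $\langle1,x^*\rangle$, and let $v'$ be the other track. Let $\Sigma$ consist of all pairs whose symbol lies in $\{v'\}\cup(\mathcal A\times\{v'\})$. This set is closed, and $S_\Sigma$ is the set of all solutions on track $v'$.

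Each $u\in S_\Sigma$ differs from $s$ at the first position. At every later position, the symbols of either track are infeasible on the other. So $s$ and $u$ are neighbors of each other.

The solution $\langle v',x^*\rangle$ is better than $s$, because either $x\ne x^*$ or $v'=1$. Hence $G\ne\emptyset$. Both tracks are equally desirable, so $r(u)=N/N_b>1$ for all $u\in G$. Thus (E1) holds.

Consequently, $\langle1,x^*\rangle$ is the only trap and all other solutions are escapable. Lemma 13 completes the proof. ∎

### E. Proof of Theorem 6

*Proof:* **a)** A successful sequence satisfies $\sum_t\alpha_t=\infty$. This is essentially [4, Theorem 1 b)], and we recall the reason. Take $x\notin S^*$. As long as only $x$ has been drawn, $Q_t(x)$ is positive and at least $1-\kappa L\alpha_t$. If $\sum_t\alpha_t<\infty$, then with positive probability only $x$ is ever drawn, so the sequence is not successful.

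The claim now follows from $\varepsilon_s(\mathbf\Pi_t)\ge\alpha_t\,\varepsilon_s(\boldsymbol p_0)$ and $\varepsilon_s(\boldsymbol p_0)>0$.

**b)** Choose $y$ and $a,a'\in C(y)$ with $C(y,a)=\kappa\,C(y,a')$. Let $s$ be a solution that starts with $(y,a)$, and let $u$ be a neighbor of $s$ that starts with $(y,a')$. Put $f(u):=0$ and $f(s):=1$. Give the other solutions distinct costs above $1$, such that a longer common prefix with $s$ means a lower cost.

Let $x\notin\{s,u\}$ first differ from $s$ at position $j$. Some neighbor of $x$ starts with $s_{\le j}$, and this neighbor is better than $x$. Also, $s$ has the better neighbor $u$. So $u$ is the only trap.

For $s$ we have $B=\{u\}$ and $r(u)=N/(N_b\kappa)<1$. If $\sum_t\varrho_t=\infty$, Lemma 8 shows that the density converges to the non-optimal solution $s$ with positive probability. The case $\sum_t\varrho_t<\infty$ is excluded as in the proof of Theorem 3 b). ∎

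## VI. Conclusion

Whether a CE algorithm with fixed sample size can learn an optimal solution depends on the encoding. A non-optimal trap cannot be overcome by any smoothing sequence. Under (C1) or (C2), traps are the only obstruction, and one sequence works whenever any sequence does. On the doubled encoding, that sequence gives almost sure convergence to a global optimum for every problem and all $N>N_b$.

Several questions remain open. For non-symmetric neighborhoods without doubling, we have not decided whether the criterion holds in the range $\kappa<N/N_b\le(2\kappa K)^L$. The boundary case $N/N_b=\kappa$ and random tie-breaking are not covered. Finally, the stage lengths of $\varrho^*$ grow like a tower of exponentials, and the random constant in the rate may be very large. It would be useful to know how much shorter the stages can be on structured problems such as shortest paths.
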